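# Sampling Matches Every Level of the Robust Weisfeiler-Lehman Hierarchy in Time $n^{2/3+o(1)}$ on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

*Abstract*—Higher-order Weisfeiler-Lehman kernels are made scalable by looking only at local neighborhoods and by sampling. We ask how much of the global $k$-dimensional algorithm ($k$-WL), run until it stabilizes, can be kept in this way. We measure its power by $\Delta_k$, the Sherali-Adams relaxation of the normalized edit distance that vanishes exactly on $k$-WL-equivalent pairs. For all fixed $k$, $d$ and $\varepsilon$, we give a sampling algorithm that compares two $n$-node graphs of degree at most $d$ in time $n^{2/3+o(1)}$. With probability at least $2/3$, it accepts isomorphic graphs and rejects pairs with $\Delta_k>\varepsilon$. The exponent does not depend on $k$. It is optimal for labeled graphs, for suitable constants $d$ and $\varepsilon$, already when $k=1$. The proof also shows that $\mathcal O(\log n)$ iterations of color refinement on $\mathcal O(n)$ local views distinguish all large bounded-degree pairs with $\Delta_k>\varepsilon$.

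## I. INTRODUCTION

Graph kernels trade expressive power against running time. The Weisfeiler-Lehman subtree kernel [2] performs a few iterations of color refinement, so it is fast but local. The $k$-dimensional Weisfeiler-Lehman algorithm [3] is global and much stronger, but it maintains $n^k$ labels.

Morris, Kersting, and Mutzel [1] proposed two ways to reduce this cost. They restricted the refinement to *local* neighborhoods, and they *sampled* the resulting labels. For bounded degree and a fixed number of iterations, their algorithm runs in constant time. Its guarantee, however, concerns the truncated local kernel. This leaves open whether sampling can recover what the global algorithm finds when it runs to the end.

No sublinear algorithm notices a single changed edge, so the question needs a quantitative form of the $k$-WL. Linear programming supplies one. Two graphs are $k$-WL-equivalent exactly when the corresponding level of the Sherali-Adams hierarchy for graph isomorphism is feasible [5]–[7]. Minimizing the edit cost at that level and dividing by $n$ gives a number $\Delta_k(G,H)$, which is zero exactly when the $k$-WL fails to distinguish $G$ and $H$. We say that the $k$-WL distinguishes the graphs *robustly* if $\Delta_k(G,H)>\varepsilon$.

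### A. Contributions

All results concern two graphs with $n$ nodes each and degree at most $d$. The parameters $k$, $d$ and $\varepsilon$ are fixed.

*a) A Sublinear-Time Test for Every Dimension:* We define a kernel whose features can be sampled in time $n^{o(1)}$. It equals $1$ on isomorphic graphs and is bounded away from $1$ on large graphs with $\Delta_k>\varepsilon$ (Theorem 1). The two cases can be told apart in time $n^{2/3+o(1)}$ (Theorem 2). No assumption on expansion, rigidity or component size is needed.

*b) Local Views Suffice:* The features depend only on $\mathcal O(\log n)$ iterations of color refinement on an auxiliary graph of linear size. Hence every robust distinction of the $k$-WL can be made without tuples of distant nodes and with logarithmically many iterations.

*c) A Matching Lower Bound:* For suitable $d$ and $\varepsilon$, any such test for labeled graphs needs $n^{2/3-o(1)}$ queries, for every $k\ge1$ (Theorem 3). In particular, constant-time sampling cannot give this guarantee.

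Our algorithm decides a gap problem and does not estimate $\Delta_k$. It may reject non-isomorphic pairs that are $k$-WL-equivalent. For color refinement we also give a test that accepts all equivalent pairs (Corollary 1). The hidden constants are very large, and we make no claim about practical speed.

### B. Related Work

Tinhofer [4] characterized color refinement by a linear program. This was extended to the $k$-WL in [5]–[7] and applied to kernels in [8]. Graph distances based on such relaxations are studied in [9], [10]. Robust isomorphism testing is considered for sparse graphs in [11] and for dense graphs in [12], [13]. These works do not address sublinear time.

Sublinear isomorphism tests for bounded-degree graphs are known for restricted inputs. Newman and Sohler [14] need constantly many queries on hyperfinite graphs. Goldreich [15] showed that $\widetilde\Theta(n^{2/3})$ queries are necessary and sufficient when all components have polylogarithmic size. Goldreich and Tauber [16] test isomorphism to almost every fixed regular graph with $\widetilde{\mathcal O}(\sqrt n)$ queries. These tests are sound for the edit distance itself. Ours is sound for $\Delta_k$, on all bounded-degree inputs. Yoshida [17] approximates the basic linear relaxation of bounded-degree constraint problems in constant time, for variables with a bounded domain. Here every node has $n$ possible images.

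We use several known ideas: closeness testing of distributions [18], rounding at a random threshold to make estimates reproducible [19], and entropy increments as in [20]. Charikar, Makarychev, and Makarychev [21] built Sherali-Adams solutions from locally consistent clusterings, and Lemma 4 follows their idea. Our matching step uses the auction of [22]. Approximate bipartite matching without node identifiers goes back to [23]. The lower bound adapts Goldreich's reduction from sequences [15].

### C. Outline

Section II defines $\Delta_k$ and couplings. Section III describes the kernel and states the main results. Section IV turns similar features into a coupling, and Section V turns a coupling into a Sherali-Adams solution. Section VI gives the test and the lower bound.

## II. PRELIMINARIES

Throughout, $G$ and $H$ are graphs on disjoint sets of $n$ nodes with degree at most $d$. Nodes and edges carry labels from a fixed finite alphabet. One *query* returns the label of a given node and its labeled incident edges. We write $B_R(u)$ for the ball of radius $R$ around $u$, and $\operatorname{TV}$ for total variation distance. Logarithms have base $2$.

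### A. The Distance $\Delta_k$

A *matching* is a set $P\subseteq V(G)\times V(H)$ of disjoint pairs. We also regard it as a partial map with domain $\operatorname{dom}P$. It *preserves* an edge of either graph if it matches the two ends to the ends of an edge with the same label.

Let $\operatorname{cost}(P)$ count, in both graphs, the edges that are not preserved and the nodes that are not matched to a node with the same label. The minimum cost is the edit distance under deletions and insertions. For $S\subseteq V(G)\cup V(H)$, the *trace* $P|_S$ consists of the pairs of $P$ that meet $S$.

**Definition 1.** *A $K$-local distribution is a signed measure $\mu$ on matchings, of total mass $1$, such that $\mu(P|_S=\tau)\ge0$ for all $\tau$ and all $|S|\le K$. For $k\ge1$, let*
$$\Delta_k(G,H)=\frac1n\min_\mu\sum_P\mu(P)\operatorname{cost}(P),$$
*where $\mu$ ranges over the $(k+1)$-local distributions.*

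Thus $0\le\Delta_1\le\Delta_2\le\cdots$, and $n\Delta_k$ is the edit distance once $k+1\ge n$.

The *moments* of $\mu$ are the numbers $y(p)=\mu(P\supseteq p)$. By Möbius inversion they can be prescribed arbitrarily. If $\tau|_S=\tau$, then
$$\mu(P|_S=\tau)=\sum_{q\supseteq\tau,\ q|_S=q}(-1)^{|q\setminus\tau|}\,y(q).\tag{1}$$

The moments up to order $k+1$ of the zero-cost solutions are exactly the nonnegative solutions of the system $L^{k+1}_{\rm iso}$ of [7]. Hence $\Delta_k=0$ if and only if the tuple-based $k$-WL does not distinguish the graphs [6], [7]. We need this fact only to interpret our results. Here the $1$-WL is color refinement, and the $k$-WL is at least as strong as both $k$-set algorithms of [1].

### B. Networks and Couplings

A *network* of degree $D$ is a directed multigraph with labeled nodes and arcs in which every node has $D$ outgoing arcs. It comes with an involution $e\mapsto\bar e$ on the arcs that exchanges tail and head. A loop may be its own reverse. The label of $\bar e$ is a fixed function of the label of $e$. Color refinement on a network uses the multiset of pairs (arc label, color of the head).

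**Definition 2.** *Let $A$ and $B$ be networks of degree $D$ with $N$ nodes each. A $\delta$-coupling is a random pair of equally labeled arcs $e_A$ of $A$ and $e_B$ of $B$, with equally labeled tails $a,b$ and equally labeled heads $a',b'$. Each of the following must hold up to total variation distance $\delta$.*

- (C1) *Each of $a$ and $b$ is uniform.*
- (C2) *The pairs $(a,b)$ and $(a',b')$ have the same law.*
- (C3) *The law of $(a,b,e_A)$ is unchanged if $e_A$ is redrawn uniformly from the arcs with the same tail. The same holds for $(a,b,e_B)$, $(a',b',\bar e_A)$ and $(a',b',\bar e_B)$.*

## III. A KERNEL BASED ON GUIDED WALKS

### A. The Frame Network

Fix a radius $R\ge1$ and let $m=1+d+\dots+d^R$.

**Definition 3.** *A frame of $G$ consists of a root $u$ and a bijection from the positions $1,\dots,m$ to $B_R(u)$, padded with distinct dummy elements. Its label is the rooted labeled graph that it induces on the non-dummy positions.*

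*The frame network has the frames as nodes. It has one arc for every ordered pair of frames whose roots are distinct and at distance at most $R$. This arc is labeled by the set of pairs of positions that hold the same node of $G$. Self-reverse loops with a special label raise the degree to $D=m\cdot m!$.*

There are $N=m!\,n$ frames. We can draw a uniform frame and list its arcs in constant time. Equally labeled frames $a$ of $G$ and $b$ of $H$ determine an isomorphism $\psi_{ab}$ between their balls, which maps root to root.

### B. Labels and the Kernel

Consider a network of degree $D$ on $N$ nodes, and a possibly randomized labeling $F$ of its nodes. Let $a$ be a node and let $w$ be a word over $\{1,\dots,D\}$. The *guided walk* $\mathsf{Walk}(F,a,w)$ first records $F(a)$. In step $j$ it does the following.

1. It computes the *key* $(\text{label of }e,\ F(\text{head of }e))$ of each arc $e$ leaving the current node.
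2. It sorts these arcs by key, breaking ties uniformly at random.
3. It follows the arc in position $w_j$ and records its key.

The recorded sequence is the *transcript*. Every call to $F$ uses fresh random bits.

For a distribution $\pi$ and $\theta\in(1/2,1)$, let $r_\theta(\pi)$ be the value whose probability exceeds $\theta$, or $\bot$ if there is none. Given a constant $0<\kappa\le1/D$, put
$$t=\lceil\sqrt{\log N}\,\rceil,\qquad J=\lceil t/\kappa^2\rceil,\qquad M=t^{12}.$$
A *seed* $\omega$ consists of independent uniform words $w^1,\dots,w^J$ of length $t$ and independent uniform thresholds $\theta_1,\dots,\theta_J\in(1/2,1)$. We write $w^i_{\le s}$ for the prefix of length $s$.

**Algorithm 1** The label $F_i(a)$

**Require:** A node $a$, a phase $0\le i\le J$, and a seed $\omega$.

1. If $i=0$, return the label of $a$.
2. For $s=1,\dots,t$, run $\mathsf{Walk}(F_{i-1},a,w^i_{\le s})$ independently $M$ times. Let $\hat\pi_s$ be the empirical distribution of the transcripts.
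3. Return $\big(F_{i-1}(a),\,r_{\theta_i}(\hat\pi_1),\dots,r_{\theta_i}(\hat\pi_t)\big)$.

The normalized feature vector $\phi_\omega(A)$ is the law of $F_J(a)$ for a uniform node $a$ of $A$. We set
$$\mathcal K(A,B)=\mathbb E_\omega\sum_\sigma\min\{\phi_\omega(A)_\sigma,\phi_\omega(B)_\sigma\}=1-\mathbb E_\omega\operatorname{TV}\big(\phi_\omega(A),\phi_\omega(B)\big).$$
This is an average of histogram intersection kernels, and hence a kernel. For graphs, $\mathcal K(G,H)$ denotes its value on the frame networks.

**Theorem 1.** *For all $k,d\ge1$ and $\varepsilon\in(0,1]$ there are $R$, $\kappa$ and $n_0$ such that the following holds for graphs $G,H$ of degree at most $d$ with $n\ge n_0$ nodes each.*

1. *A sample from $\phi_\omega$ can be drawn in time $2^{\mathcal O(\sqrt{\log n}\log\log n)}$.*
2. *If $tJ=\mathcal O(\log n)$ iterations of color refinement do not distinguish the frame networks, then $\mathcal K(G,H)=1$. This applies in particular to isomorphic graphs.*
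3. *If $\mathcal K(G,H)\ge1-\kappa$, then $\Delta_k(G,H)\le\varepsilon$.*

**Theorem 2.** *For all $k,d\ge1$ and $\varepsilon\in(0,1]$ there is a randomized algorithm that, on two $n$-node graphs of degree at most $d$, runs in time*
$$n^{2/3}\cdot2^{\mathcal O(\sqrt{\log n}\log\log n)}.$$
*With probability at least $2/3$, it accepts if the graphs are isomorphic and rejects if $\Delta_k(G,H)>\varepsilon$.*

## IV. FROM SIMILAR FEATURES TO A COUPLING

**Proposition 1.** *For all $D$ and $\delta>0$ there is a $\kappa>0$ with the following property. For large $N$, any two $N$-node networks of degree $D$ with $\mathcal K(A,B)\ge1-\kappa$ have a $\delta$-coupling.*

We look for a phase that breaks few ties and adds little entropy. In such a phase, two walks with the same transcript form the coupling. In this section a uniform node is taken from the disjoint union of $A$ and $B$. Asymptotics refer to $N\to\infty$ with $D$ and $\kappa$ fixed.

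### A. Finding a Good Phase

We define two labelings that are deterministic once the seed is fixed. Let $f_0$ be the node label, and put
$$f_i(a)=\Big(f_{i-1}(a),\ \big(r_{\theta_i}(\text{law of }\mathsf{Walk}(F_{i-1},a,w^i_{\le s}))\big)_{s=1}^t\Big).$$
Define $\tilde f_i$ by the same formula, but with the walks guided by $f_{i-1}$ instead of $F_{i-1}$. A guided walk with a uniform start and a uniform word is a stationary simple random walk.

**Lemma 1.** *Uniformly in $i\le J$, we have $\mathbb P[F_i(a)\ne f_i(a)]=\mathcal O(t^{-4})$ for every node $a$, and $\mathbb P[\tilde f_i(a)\ne f_i(a)]=\mathcal O(t^{-2})$ for a uniform node $a$. Both probabilities include the choice of the seed.*

*Proof.* Suppose that $r_\theta(\pi)\ne r_\theta(\pi')$. Then $\theta$ lies between $\pi(z)$ and $\pi'(z)$ for a value $z$ that has mass above $1/2$ in one of the two distributions. There are at most two such values, so
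$$\mathbb P_\theta[r_\theta(\pi)\ne r_\theta(\pi')]\le4\|\pi-\pi'\|_\infty.\tag{2}$$
An empirical distribution of $M$ samples has expected $\ell_2$-error at most $M^{-1/2}$, and $\theta_i$ is independent of the walks of phase $i$. Each phase therefore adds at most $4tM^{-1/2}$ to the first probability. The total is at most $4tJM^{-1/2}=\mathcal O(t^{-4})$.

The walks guided by $F_{i-1}$ and by $f_{i-1}$ can be coupled to agree until a call to $F_{i-1}$ disagrees with $f_{i-1}$. The second walk is stationary whatever the earlier part of the seed is, and it makes at most $1+tD$ calls. So the expected distance between the two laws is $\mathcal O(t^{-3})$. Now apply (2) to each of the $t$ prefixes. □

Fix a deterministic labeling $f$. Let $Z=\mathsf{Walk}(f,a,w)$ for a uniform node $a$ and a uniform word $w$ of length $t$. Let $Z_A$ and $Z_B$ denote $Z$ conditioned on $a\in A$ and on $a\in B$. Let $\xi$ be the conditional probability of the observed value of $Z$, given $w$ and $f(a)$.

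**Lemma 2.** *If $\mathcal K(A,B)\ge1-\kappa$ and $N$ is large, then some labeling $f$ that refines the node labels satisfies, with $\rho=12\kappa$,*
$$\operatorname{TV}(Z_A,Z_B)\le\rho\qquad\text{and}\qquad\mathbb P[\xi<2^{-\rho t}]\le\rho.\tag{3}$$

*Proof.* Let $\sigma_i$ be the fraction of nodes having two outgoing arcs whose keys agree under $f_{i-1}$ and differ under $f_i$. Let $h_i$ be the conditional entropy of $f_i(a)$ given $f_{i-1}(a)$. For every seed, $\sum_i\sigma_i\le D$ and $\sum_ih_i\le\log 2N\le2t^2$. Hence some phase $i$ satisfies
$$\mathbb E\sigma_i\le2D/J\le2\kappa/t\qquad\text{and}\qquad\mathbb Eh_i\le4\kappa^2t.$$
Put $f=f_{i-1}$. For a word $w$, let $g_w(a)=r_{\theta_i}(\text{law of }\mathsf{Walk}(f,a,w))$.

*The transcript is almost deterministic.* Take a uniform node $a$ and a uniform word $w$ of length $s$. Let $b_s$ be the probability that $\mathsf{Walk}(f,a,w)\ne g_w(a)$, which we call an error. Let $\beta_s$ be the probability that $a$ has two tied arcs whose heads have different values of $g_w$. Clearly $b_0=0$. We claim that $b_{s+1}\le b_s+\beta_s$.

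Fix $a$ and $w$ for which there are no two such arcs, and prepend a letter $j$ to $w$. The first step goes to a uniform arc of a block of tied arcs. Their heads share one value $z$ of $g_w$.

- If $z=\bot$, the error probability at each head is $1$.
- Otherwise each head produces $z$ with probability above $\theta_i$. Then $g_{jw}(a)$ consists of the first step followed by $z$.

In both cases the error probability at $a$ is at most the average error probability at the heads. For uniform $a$ and $j$, the head is uniform and independent of $w$. This proves the claim.

The word $w^i_{\le s}$ is uniform and independent of $(f,\theta_i)$. Applying Lemma 1 at the $D$ heads gives $\mathbb E\beta_s\le\mathbb E\sigma_i+\mathcal O(t^{-2})$. Thus $\mathbb Eb_t\le2\kappa+o(1)$. From now on take $w=w^i$, and let $g(a)$ be the last entry of $f_i(a)$. By Lemma 1 again,
$$\mathbb P[Z\ne g(a)]\le2\kappa+o(1).\tag{4}$$

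*The two sides have similar transcripts.* The value $g(a)$ is a function of $f_J(a)$. The hypothesis, Lemma 1 and (4) therefore give $\mathbb E\operatorname{TV}(Z_A,Z_B)\le5\kappa+o(1)$.

*The transcript is rarely unlikely.* Call an $f_i$-class large if it fills at least a $2^{-\kappa t}$ fraction of its $f$-class. By Markov's inequality and the bound on $\mathbb Eh_i$, the node $a$ lies in a large class with probability at least $1-4\kappa$. The large classes inside one $f$-class have at most $2^{\kappa t}$ values of $g$. With (4) we obtain
$$\mathbb P[\xi<2^{-2\kappa t}]\le2\kappa+4\kappa+2^{\kappa t}\,2^{-2\kappa t}+o(1).$$
The two quantities in (3) thus have expected sum at most $11\kappa+o(1)$. Fix a seed for which the sum is at most $12\kappa$. □

### B. Coupling Two Walks

**Lemma 3.** *Let $\rho\le1/4$ and $t\ge1/\rho$. If $f$ refines the node labels and satisfies (3), then $A$ and $B$ have an $\mathcal O(\sqrt\rho)$-coupling, with an absolute constant.*

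*Proof.* Draw $Z$. Then draw two walks $U,U'$ independently from the law of the walk given $Z$. Call their joint law $\mathbf P$, so that $\mathbf P(U,U')=\mathbb P[U]\,\mathbb P[U']/\mathbb P[Z]$.

We compare $\mathbf P$ with a second law $\mathbf Q$. Under $\mathbf Q$, the walk $U$ is a stationary random walk. The walk $U'$ starts at a uniform node of the same $f$-class. In each step it takes a uniform arc with the same key as the arc of $U$, and it stops if there is none.

Let $\lambda(U')$ be the product, over the steps of $U'$, of the fraction of outgoing arcs that have the same key as the arc taken. Let $z_0$ be the first entry of $Z$. On pairs with equal transcripts,
$$\mathbf Q(U,U')=\frac{\mathbb P[U]\,\mathbb P[U']}{\mathbb P[z_0]\,\lambda(U')},\qquad\text{so}\qquad\frac{\mathbf P(U,U')}{\mathbf Q(U,U')}=\frac{\lambda(U')}{\mathbb P[Z\mid z_0]}.$$

Exactly $D^t\lambda(U')$ words can produce $U'$, and they are equally likely given $U'$. Summing over these words gives
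$$\mathbb P[Z\mid z_0]\ge\lambda(U')\,\mathbb E[\xi\mid U'].$$
By (3) and Markov's inequality, $\mathbb E[\xi\mid U']\ge2^{-\rho t-1}$ with probability at least $1-2\rho$. Let $\mathbf P'$ be $\mathbf P$ conditioned on this event. Then $\operatorname{TV}(\mathbf P,\mathbf P')\le2\rho$, and the relative entropy of $\mathbf P'$ with respect to $\mathbf Q$ is at most $\rho t+2\le3\rho t$.

Let $(e_A,e_B)$ be the $j$-th arcs of $U$ and $U'$, for a uniform $j\le t$. Under $\mathbf Q$, each arc of $U$ is uniform given the earlier steps of both walks. The chain rule and Pinsker's inequality thus give the first statement of (C3) with error $\mathcal O(\sqrt\rho)$ under $\mathbf P'$, and hence under $\mathbf P$. The law $\mathbf P$ is invariant under exchanging the walks and under reversing both. This gives the other three statements. Condition (C2) holds with error $1/t$, because $j$ is uniform.

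Finally, condition on the event that $U$ lies in $A$ and $U'$ lies in $B$. Put $p=\mathbb P[U\text{ in }A\mid Z]$. Then $\mathbb E|2p-1|=\operatorname{TV}(Z_A,Z_B)\le\rho$, so the event has probability $\mathbb E[p(1-p)]\ge(1-\rho)/4$. It is determined by the tails, and also by the heads. Conditioning therefore increases the errors in (C2) and (C3) by at most a factor of $6$. It reweights the stationary walk on $A$ by $1-p$ and the one on $B$ by $p$. So (C1) holds with error $\mathcal O(\rho)$. □

Lemmas 2 and 3, with $\kappa$ sufficiently small, prove Proposition 1.

## V. FROM A COUPLING TO A GLOBAL SOLUTION

**Proposition 2.** *For all $k,d\ge1$ and $\varepsilon\in(0,1]$ there are $R$ and $\delta>0$ such that $\Delta_k(G,H)\le\varepsilon$ whenever the frame networks of radius $R$ have a $\delta$-coupling.*

A coupling is only approximately consistent, and it does not stop distant nodes from choosing the same image. We first turn it into an exactly consistent measure on small patches. We then let many independent patches compete for the nodes.

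### A. Consistent Patches

Fix $K\ge2$. Put $W=3K^2(4K)^K$, choose an integer $L\ge W$, and set $R=2^L$. For nonempty $U\subseteq V(G)$, define
$$\chi(U)=\frac1L\sum_{j=1}^L\mathbf 1[\operatorname{diam}U\le2^j]+\frac WL(2K)^{-|U|}\,\mathbf 1[\operatorname{diam}U\le R],$$
with distances taken in $G$. Then $0\le\chi\le1+W/L\le2$, and $\chi\ge1$ on single nodes and on edges.

**Lemma 4.** *If $\emptyset\ne U\subseteq S\subseteq V(G)$ and $|S|\le K$, then*
$$\sum_{U\subseteq U'\subseteq S}(-1)^{|U'\setminus U|}\chi(U')\ge0.$$

*Proof.* If $\operatorname{diam}U>R$, all terms vanish. Otherwise, call $j$ bad if some distance within $S$ lies in $(2^j,2^{j+1}]$. At most $K^2$ indices are bad, and each contributes at least $-2^K/L$.

For any other $j$, being at distance at most $2^j$ is an equivalence relation on $S$. The contribution of $j$ is then $1/L$ if $U$ is a class, and $0$ otherwise.

The last term of $\chi$ contributes at least
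$$\frac WL(2K)^{-K}\Big(2-\big(1+\tfrac1{2K}\big)^K\Big)\ge\frac W{3L}(2K)^{-K}=\frac{K^22^K}L.\qquad□$$

A matching *breaks* an edge of $G$ or $H$ if it covers at least one end but does not preserve the edge.

**Lemma 5.** *For all $K\ge2$, $d$ and $\eta>0$ there are $R$ and $\delta>0$ with the following property. A $\delta$-coupling of the frame networks yields a signed measure $\nu$ on nonempty matchings that respect node labels, such that:*

- (P1) *$\nu(P|_S=\tau)\ge0$ whenever $|S|\le K$ and $\tau\ne\emptyset$;*
- (P2) *$\sum_x|\nu_x-1|\le\eta n$, where $\nu_x=\nu(P\text{ covers }x)$ and $x$ ranges over both graphs;*
- (P3) *the $\nu$-integral of the number of broken edges is at most $\eta n$.*

*Proof.* Choose $L\ge W$ with $2dW/L\le\eta/2$, and let $R=2^L$. Implicit constants below depend on $K$, $d$ and $R$. For $u\in V(G)$, let
$$x_u(p)=n\,\mathbb P[a\text{ has root }u\text{ and }p\subseteq\psi_{ab}].$$

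*The root hardly matters.* Consider the triples $(u,u',p)$ in which $u\ne u'$ both lie in $\operatorname{dom}p$ and $\operatorname{diam}(\operatorname{dom}p)\le R$. We claim that
$$\sum_{(u,u',p)}|x_u(p)-x_{u'}(p)|=\mathcal O(\delta n).\tag{5}$$
Let
$$z(u,u',p)=mn\,\mathbb P[a\text{ has root }u,\ a'\text{ has root }u',\ p\subseteq\psi_{ab}].$$
A uniform arc leaving a frame with root $u$ reaches root $u'$ with probability $1/m$. Each outcome contributes to at most $2^m$ triples. So (C3) gives $\sum|z-x_u(p)|=\mathcal O(\delta n)$.

Since $e_A$ and $e_B$ have the same label, $\psi_{ab}$ and $\psi_{a'b'}$ agree on $B_R(u)\cap B_R(u')$, which contains $\operatorname{dom}p$. We may therefore replace $\psi_{ab}$ by $\psi_{a'b'}$ in the definition of $z$. Then (C3) for $\bar e_A$ and (C2) give $\sum|z-x_{u'}(p)|=\mathcal O(\delta n)$. This proves (5).

*Construction.* Order $V(G)$, and let $u(p)$ be the first node of $\operatorname{dom}p$. For $1\le|p|\le K$, put $y(p)=\chi(\operatorname{dom}p)\,x_{u(p)}(p)$. Put $y(p)=0$ for larger $p$. For nonempty $\tau$, let
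$$\operatorname{err}(\tau)=\sum_{q\supseteq\tau,\ |q|\le K}\chi(\operatorname{dom}q)\,|x_{u(q)}(q)-x_{u(\tau)}(q)|.$$
By (5), $\sum_\tau\operatorname{err}(\tau)=\mathcal O(\delta n)$. Let $\nu$ be the signed measure on nonempty matchings with moments $y$, plus an atom of mass $\operatorname{err}(\tau)$ at every $\tau$. Both parts are supported on matchings that respect node labels.

*Property (P1).* We may assume $\tau|_S=\tau$. Apply (1). The atom at $\tau$ compensates for replacing every $u(q)$ by $u(\tau)$, so
$$\nu(P|_S=\tau)\ge n\,\mathbb E\Big[\mathbf 1[a\text{ has root }u(\tau)]\sum_{\tau\subseteq q\subseteq\psi_{ab}|_S}(-1)^{|q\setminus\tau|}\chi(\operatorname{dom}q)\Big].$$
The trace $\psi_{ab}|_S$ has at most $K$ pairs. The inner sum is thus nonnegative by Lemma 4.

*Property (P2).* Apart from the atoms, $\nu_x$ equals $n$ times the probability that $x$ is the root of $a$ or $b$, times the value of $\chi$ on single nodes. By (C1),
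$$\sum_x|\nu_x-1|\le2nW/L+\mathcal O(\delta n).$$

*Property (P3).* An edge of $G$ with first end $u$ is preserved with $\nu$-mass at least $n\,\mathbb P[a\text{ has root }u]$. These masses sum to at least $|E(G)|-\mathcal O(\delta n)$. Every matching preserves equally many edges in $G$ and in $H$. The roots of $a$ and $b$ have equal degree, so (C1) also gives $|E(H)|\le|E(G)|+\mathcal O(\delta n)$.

By (P1), an edge $xx'$ is broken with mass at most $\nu_x+\nu_{x'}-2\nu(xx'\text{ is preserved})$. Summing over the edges of both graphs gives at most $2dnW/L+\mathcal O(\delta n)$. It remains to choose $\delta$ small enough. □

### B. Resolving Conflicts

**Lemma 6.** *For all $k,d\ge1$ and $\varepsilon\in(0,1]$ there are $K$ and $\eta>0$ such that a measure $\nu$ as in Lemma 5 implies $\Delta_k(G,H)\le\varepsilon$.*

*Proof.* Set
$$\Lambda=\lceil92(d+1)/\varepsilon\rceil,\qquad Q=\Lambda^2,\qquad r=Q\Lambda^2,$$
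$$K_0=(2Q+1)^{3r+3},\qquad K=(k+3)K_0,\qquad\eta=\varepsilon/(4QK_0).$$

*Independent patches.* Choose a positive integer $T\ge K\max_x\nu_x$. Take $\nu/T$ and give the empty matching the mass that makes the total $1$. By (P1) and the choice of $T$, this is a $K$-local distribution. Let $\widetilde{\mathbb E}$ be the integral over $QT$ independent copies $P_1,\dots,P_{QT}$, that is, with respect to the signed product measure.

A *probe* at a node returns its partners in all the $P_i$. Call a function of the $P_i$ *local* if a decision tree computes it with at most $K$ probes. Every leaf of such a tree fixes the traces of all $P_i$ on at most $K$ nodes, so it has nonnegative mass. Hence $\widetilde{\mathbb E}$ is nonnegative on nonnegative local functions. Every inequality between functions below is a sum of local inequalities, rearranged by double counting, and is therefore preserved by $\widetilde{\mathbb E}$.

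The $P_i$ form a bipartite multigraph on $V(G)\cup V(H)$. We call its edges *links*, and we give the links of $P_i$ the color $i$. The links at a node $x$ have distinct colors. Their number $\ell(x)$ is binomial with mean $Q\nu_x$. Using (P2) and $\eta\le1/Q$, we get
$$\widetilde{\mathbb E}\sum_x|\ell(x)-Q|\le\sum_x\big(Q|\nu_x-1|+\sqrt{Q\nu_x}\big)\le4\sqrt Q\,n.$$

Call $x$ *overloaded* if $\ell(x)>2Q$, and delete all links at overloaded nodes. Let $\ell'(x)$ be the number of remaining links at $x$. An overloaded node has $\ell(x)\le2|\ell(x)-Q|$, and each deleted link has two ends. Thus
$$\widetilde{\mathbb E}\sum_x|\ell'(x)-Q|\le20\sqrt Q\,n.\tag{6}$$

*An auction.* Every $v\in V(H)$ has a price $\operatorname{pr}(v)$, initially $0$. For $u\in V(G)$, let $\operatorname{low}(u)$ be the least price at the other end of a remaining link, or $\Lambda$ if there is no such link. A round has two parts.

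1. Every unmatched $u$ with $\operatorname{low}(u)<\Lambda$ bids along a link to a cheapest node, choosing the least color.
2. Every $v$ that receives bids accepts the one of least color, releases its former partner, and raises its price by $1$.

We run $r$ rounds by synchronous message passing, in at most $3r+2$ steps. All overloaded nodes keep one fixed state. Any other node starts with the set of colors of its links. Its next state is a function of its side, its current state, and the pairs (color, state at the other end) of its links. The state records the node's history, including the color of its matching link. It contains no node names.

The history of a node is determined by $K_0$ probes. So any function of the histories of at most $k+3\ge4$ nodes is local.

*Few nodes stay unmatched.* Each price increase answers at most $2Q$ bids, and no price exceeds $\Lambda$. So in one of the $r$ rounds the $\widetilde{\mathbb E}$-number of bidders is at most $2Q\Lambda n/r=2n/\Lambda$. Stop at the start of this fixed round, and let $P^*$ be the current matching.

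Every remaining link $uv$ satisfies $\operatorname{low}(u)\le\operatorname{pr}(v)$. Summing over the links gives
$$\sum_u\operatorname{low}(u)\le\sum_v\operatorname{pr}(v)+\frac\Lambda Q\sum_x|\ell'(x)-Q|.$$
An unmatched $v$ has price $0$, and every $(u,v)\in P^*$ has $\operatorname{pr}(v)\le\operatorname{low}(u)+1$. An unmatched $u$ that does not bid has $\operatorname{low}(u)=\Lambda$. By (6), the $\widetilde{\mathbb E}$-number of such $u$ is at most $n/\Lambda+20n/\sqrt Q=21n/\Lambda$. Adding the bidders and counting both graphs, the $\widetilde{\mathbb E}$-number of unmatched nodes is at most $46n/\Lambda$.

*Few edges are lost.* Call an edge of $G$ or $H$ broken if some $P_i$ breaks it. By (P3), the $\widetilde{\mathbb E}$-number of broken edges is at most $Q\eta n$. Call an edge *split* at step $j$ if its ends are then in different states. Let $s_j$ be the $\widetilde{\mathbb E}$-number of such edges.

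The ends of an unbroken edge see the same colors, and each of the corresponding $P_i$ maps it to an edge of the other graph. So an unbroken edge is not split at step $0$. It can be split at step $j+1$ only if it or one of these images was split at step $j$. A split edge has an end that is not overloaded, so it occurs as an image at most $2Q$ times. Hence
$$s_0\le Q\eta n,\qquad s_{j+1}\le Q\eta n+(2Q+1)s_j,$$
and $s_j\le K_0Q\eta n$ throughout.

Consider an edge that is neither broken nor split when we stop, and whose ends are matched. Both ends use the same color $i$. Since $P_i$ preserves the edge, so does $P^*$. Also, $P^*$ respects node labels. Therefore
$$\widetilde{\mathbb E}\operatorname{cost}(P^*)\le46(d+1)n/\Lambda+2K_0Q\eta n\le\varepsilon n.$$
The trace of $P^*$ on any $k+1$ nodes is a local function. So the law of $P^*$ under $\widetilde{\mathbb E}$ is a $(k+1)$-local distribution. □

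To prove Proposition 2, choose $K$ and $\eta$ by Lemma 6, and then $R$ and $\delta$ by Lemma 5.

## VI. THE SAMPLING TEST AND ITS OPTIMALITY

### A. The Test

*Proof of Theorem 1.* Take $R$ and $\delta$ from Proposition 2, and then $\kappa$ from Proposition 1. Together they give item 3.

One call to $F_i$ makes $t^{\mathcal O(1)}$ calls to $F_{i-1}$ and $t^{\mathcal O(1)}$ comparisons of their outputs. So $F_J$ takes time $t^{\mathcal O(J)}$, which gives item 1.

By induction, the law of $F_i(a)$ for a fixed seed depends only on the color of $a$ after $ti$ iterations of color refinement. Indeed, the walks use only keys and fresh random bits. This gives item 2. □

*Proof of Theorem 2.* Small inputs are solved exactly. For large inputs it suffices to distinguish $\mathcal K=1$ from $\mathcal K<1-\kappa$. We use the tester of [18]. For any fixed positive distance, it decides whether two distributions on $\mathcal O(N)$ points are equal or at least that far apart. It needs $\mathcal O(N^{2/3})$ samples and time linear in their number, and its error can be made any small constant.

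Draw a seed and a random function from labels to $\lceil16N/\kappa\rceil$ buckets, the latter lazily. Apply the tester to the bucketed samples of $F_J$ from the two networks.

If $\mathcal K=1$, the two distributions are almost surely equal. Suppose that $\mathcal K<1-\kappa$. By Lemma 1, $F_J$ equals $f_J$ with probability $1-o(1)$. The labeling $f_J$ has at most $2N$ values, and each shares its bucket with another with probability at most $\kappa/8$. The bucketed distributions thus have expected distance at least $\kappa/2$. So their distance is at least $\kappa/4$ with probability at least $\kappa/4$.

Repeat this $\mathcal O(1/\kappa)$ times, and reject if any run rejects. □

For color refinement itself, no frames are needed. Let $A_G$ be the adjacency matrix of $G$, and let $\|\cdot\|_1$ be the entrywise norm.

**Corollary 1.** *For fixed $d$ and $\varepsilon>0$ there is a test for unlabeled $n$-node graphs of degree at most $d$ that runs in time $n^{2/3+o(1)}$. With probability at least $2/3$, it accepts if color refinement does not distinguish $G$ and $H$, and rejects if $\|A_GX-XA_H\|_1>\varepsilon n$ for every doubly stochastic $X$.*

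*Proof.* Pad both graphs to degree $d$ with specially labeled loops, and run the above test on these networks. Equivalent graphs have $\mathcal K=1$. If $\mathcal K\ge1-\kappa$, Proposition 1 gives a $\delta$-coupling. Put
$$X_{uv}=n\,\mathbb P[a=u,\ b=v],\qquad Y_{uv}=dn\,\mathbb P[a'=u,\ b=v,\ e_A\text{ is not a loop}].$$
By (C2) and (C3), both $A_GX$ and $XA_H$ are within $\mathcal O(d\delta n)$ of $Y$. By (C1), $X$ is within $\mathcal O(\delta n)$ of a doubly stochastic matrix: scale down overfull rows and columns, and fill the deficits with a matrix of rank one. Now choose $\delta$ small. □

### B. A Lower Bound

Goldreich [15] proved the following for some constant $\varepsilon_0>0$. It takes $q^{2/3}/\operatorname{polylog}q$ queries to decide whether two sequences of length $q$, over a large alphabet, are permutations of each other or differ in at least $\varepsilon_0q$ positions under every permutation. After a random renaming of the symbols, we may take the alphabet to have size $2q$.

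**Theorem 3.** *There are $d$, $\varepsilon>0$ and a finite label alphabet such that, for every $k\ge1$, any algorithm with the acceptance and rejection guarantees of Theorem 2 makes at least $n^{2/3}/\operatorname{polylog}n$ queries for infinitely many $n$.*

*Proof.* Since $\Delta_k\ge\Delta_1$, it suffices to treat $k=1$.

Take finite groups $\Gamma$ of unbounded order $s$, with generators $g_1=1,g_2,\dots,g_d$, whose Cayley graphs form an expander family [24]. Let $X$ be the graph on $\Gamma\times\{0,1\}$ with an edge labeled $i$ between $(x,0)$ and $(xg_i,1)$. Its edge expansion is at least a constant $h>0$. For $c\colon\Gamma\to\{0,1\}$, let $X_c$ be $X$ with the label $(j,c(x))$ at the node $(x,j)$.

Choose words $c$ greedily so that each differs from every left translate of every other in at least $s/4$ places. By Hoeffding's inequality, each choice excludes at most a fraction $se^{-s/8}$ of all words. So we can choose $2q$ words, where $q=\lfloor e^{s/8}/(2s)\rfloor$.

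Encode a sequence of length $q$ as the disjoint union of the graphs $X_c$ of its symbols. This graph has $n=2sq=\Theta(q\log q)$ nodes, and one query to the sequence answers any query to the graph. Permuted sequences give isomorphic graphs. It remains to show that sequences that are far apart give graphs with large $\Delta_1$.

Let $\mu$ be a $2$-local distribution with expected cost $C$. Let $y(u,v)=\mu((u,v)\in P)$ if $u$ and $v$ have equal labels, and $y(u,v)=0$ otherwise. Then $y$ is doubly substochastic and $\sum y\ge n-C$. Pairs from components with the same word carry mass at most $(1-\varepsilon_0)n$.

Join $(u,v)$ to $(u',v')$ if $uu'$ and $vv'$ are edges with the same label. Suppose that $(u,v)$ is an equally labeled pair of $P$ and $(u',v')$ is not. The edges at $v$ have distinct labels. So either $uu'$ is not preserved, or $u'$ is not matched to a node with its own label. These events depend only on the trace on $\{u,u'\}$. Summing over all joined pairs gives
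$$\sum|y(u,v)-y(u',v')|\le(d+2)C.$$

Now take components $X_c$ of $G$ and $X_{c'}$ of $H$ with $c\ne c'$. Their pairs with equal second coordinate $j$ form $s$ copies of $X$, namely $\{((x,j),(zx,j))\}$ for $z\in\Gamma$. The function $y$ vanishes on at least a quarter of each copy. By expansion of its level sets, the mass of $y$ on a copy is at most $3/h$ times the sum of its absolute differences along the edges of the copy. Altogether,
$$\varepsilon_0n-C\le3(d+2)C/h.$$
So $\Delta_1(G,H)$ is at least a positive constant. □

## VII. CONCLUSION AND FUTURE WORK

We built a kernel from guided walks on local views and compared it with the whole Weisfeiler-Lehman hierarchy, with no limit on the number of iterations.

> *On bounded-degree graphs, every pair that a fixed level of the hierarchy distinguishes robustly can be told apart from isomorphic pairs by local sampling in time $n^{2/3+o(1)}$. For labeled graphs, the exponent cannot be improved in general.*

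The guarantee concerns $\Delta_k$, which can be small even when the $k$-WL distinguishes the graphs. For example, the $2$-WL distinguishes one long cycle from two cycles of half the length, but $\Delta_k=\mathcal O(1/n)$ for this pair.

Three questions remain open. First, can the test of Theorem 2 be made to accept all $k$-WL-equivalent pairs? Second, is there a sublinear test that rejects every pair that is far, in edit distance, from all pairs equivalent under color refinement? Third, can the dependence on $k$, $d$ and $\varepsilon$ be reduced enough for practical use?
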